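# A Short Convergence Proof for a Self-Adaptive Forward-Backward Scheme and Its Halpern Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kankam, Kesornprom, Tan, Cholamjiak, Sukson and Cholamjiak recently introduced a self-adaptive forward-backward method for minimizing $F+G$ on a real Hilbert space. Here $F$ is convex with Lipschitz gradient, $G$ is proper, lower semicontinuous and convex, and a minimizer exists. For summable step-size perturbations, they showed that the method converges weakly, and that its Halpern variant converges strongly if the anchoring weights tend to zero and have infinite sum. We give a short, self-contained proof of both results under the same hypotheses. Both follow from one descent inequality. For strong convergence we keep the negative term in the identity for the squared norm of a convex combination. This makes it unnecessary to bound the iterates, to compare consecutive iterates, or to use a lemma on non-monotone real sequences.

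*2020 Mathematics Subject Classification.* 65K05, 90C25, 47J25.

*Key words and phrases.* forward-backward algorithm, self-adaptive step size, Halpern iteration, convex minimization.

## 1. Introduction and Preliminaries

Many models in signal processing and machine learning minimize a smooth loss plus a nonsmooth regularizer. Let $\mathbb H$ be a real Hilbert space. Let $F:\mathbb H\to\mathbb R$ be convex and differentiable with Lipschitz gradient, and let $G:\mathbb H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. The problem is

$$\min_{e\in\mathbb H}\ F(e)+G(e), \tag{1.1}$$

and we assume that it has a solution. The forward-backward method iterates the map $e\mapsto\operatorname{prox}_{\eta G}(e-\eta\nabla F(e))$, where $\operatorname{prox}_{\eta G}=(Id+\eta\,\partial G)^{-1}$ and $\partial G$ is the convex subdifferential.

In 1996 and 1997, Solodov and Tseng [17] and He [8] studied methods for variational inequalities in which such a step is followed by a correction that brings the iterate closer to every solution. Giselsson [5] developed a general theory of these corrections for monotone inclusions. Kankam et al. [11] combined a correction of this kind with a step-size rule that does not require the Lipschitz constant (see also [10, 12]). Their main result has two parts: weak convergence of the method [11, Theorem 2.3], and strong convergence of a variant anchored as in Halpern's iteration [7], which is [11, Theorem 2.5].

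The difficulty in the second part is that the distance from an anchored iterate to a solution need not decrease. In 2008, Maingé [13] handled this difficulty by treating separately the indices at which the distance increases. Saejung and Yotkaew [15] and He and Yang [9] turned this argument into lemmas on real sequences, and [11] invokes the latter. Related arguments appear in [1, 16]. Another technique keeps the descent term, divided by the anchoring weight, inside the scalar recursion; see Wang, Wang and Xu [18]. These approaches first bound the iterates and then estimate an inner product along a suitable subsequence.

We also keep the descent term, but we add it to the weighted squared distance from the anchor and bound the sum from below. The closest precedent known to us is in continuous time. In 2008, Cominetti, Peypouquet and Sorin [4] proved strong convergence of Tikhonov-regularized subgradient flows by bounding the regularized objective from below. Our inequality (2.7) is a discrete counterpart of their idea.

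The proofs use only the following textbook facts.

**Lemma 1.1.** [2] *In a real Hilbert space the following hold.*

1. *For $\eta>0$ and any $x$, the point $d=\operatorname{prox}_{\eta G}(x)$ is well defined, and $(x-d)/\eta\in\partial G(d)$.*
2. *A bounded sequence has a weakly convergent subsequence. If it has only one weak cluster point, it converges weakly.*
3. *A lower semicontinuous convex function is weakly lower semicontinuous.*
4. *A nonempty closed convex set $S$ has a unique point $P_S(u)$ nearest to a given point $u$.*
5. *For all vectors $x,y$ and all $\kappa\in\mathbb R$,*

$$\|\kappa x+(1-\kappa)y\|^2=\kappa\|x\|^2+(1-\kappa)\big(\|y\|^2-\kappa\|x-y\|^2\big). \tag{1.2}$$

**Highlights of this note:**

- Both convergence theorems of [11] are proved under their original hypotheses, including the step-size estimate that [11] quotes from [10].
- Cluster points are identified by lower semicontinuity, without an argument on the graph of a maximal monotone operator.
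- Strong convergence reduces to the recursion $b_{n+1}\le(1-\kappa_n)b_n$, where $\kappa_n$ is the anchoring weight.

Section 2 recalls the algorithms and contains the whole proof. Section 3 compares it with earlier arguments, and Section 4 concludes.

## 2. Main Theorem

Throughout, $F$ and $G$ are as in (1.1), $L>0$ is a Lipschitz constant of $\nabla F$, and $S=\operatorname{argmin}(F+G)\neq\emptyset$. The sequences $(\ell_n)$ and $(\delta_n)$ are nonnegative and summable. Put

$$\Phi=F+G-\min(F+G).$$

This function is nonnegative, convex and lower semicontinuous. Its zero set is $S$, which is therefore closed and convex.

**Algorithm 2.1** (Weak version, [11, Algorithm 2.1]).

**Initialization.** Choose $\mu\in(0,1)$, $\sigma\in(0,2)$, $\eta_1>0$ and $e_1\in\mathbb H$. Write $\omega_n=\mu(1+\ell_n)$.

**Step 1.** Compute $d_n=\operatorname{prox}_{\eta_nG}(e_n-\eta_n\nabla F(e_n))$ and

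$$\eta_{n+1}=\min\left\{\frac{\omega_n\|e_n-d_n\|}{\|\nabla F(e_n)-\nabla F(d_n)\|},\ (1+\ell_n)\eta_n+\delta_n\right\}, \tag{2.1}$$

where the fraction is read as $+\infty$ if its denominator vanishes.

**Step 2.** With $v_n=e_n-d_n$, compute

$$E_n=v_n-\eta_n\big(\nabla F(e_n)-\nabla F(d_n)\big),\qquad \theta_n=\frac{(1-\omega_n)\|v_n\|^2}{\|E_n\|^2},\qquad z_n=e_n-\sigma\theta_nE_n .$$

**Step 3.** Set $e_{n+1}=z_n$.

The case $E_n=0$ is left unspecified in [11]. We then put $\theta_n=1$; every real value gives the same point $z_n=e_n$.

The next two lemmas do not use Step 3, so they will also apply to the anchored algorithm.

**Lemma 2.2.** *Let Steps 1 and 2 be applied along any sequence $(e_n)$ in $\mathbb H$, and put $q_n=\omega_n\eta_n/\eta_{n+1}$. Then $\inf_n\eta_n>0$, $q_n\to\mu$, and*

$$\|E_n-v_n\|\le q_n\|v_n\|. \tag{2.2}$$

*Proof.* The first entry of the minimum in (2.1) is at least $\mu/L$, and the second is at least $\eta_n$. Hence $\eta_n\ge m:=\min\{\eta_1,\mu/L\}$ for all $n$. The second entry also gives

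$$\log\eta_{n+1}-\log\eta_n\le\ell_n+\delta_n/m .$$

Thus $\log\eta_n-\sum_{k<n}(\ell_k+\delta_k/m)$ is nonincreasing and bounded below. It follows that $\log\eta_n$ converges, so $\eta_n/\eta_{n+1}\to1$ and $q_n\to\mu$. Finally, (2.1) gives $\eta_{n+1}\|\nabla F(e_n)-\nabla F(d_n)\|\le\omega_n\|v_n\|$, which is (2.2). □

**Lemma 2.3.** *In the setting of Lemma 2.2, there are an index $N$ and numbers $R_n\ge0$ such that*

$$\|z_n-p\|^2\le\|e_n-p\|^2-R_n\qquad\text{for all } p\in S,\ n\ge N, \tag{2.3}$$

*and, along any subsequence,*

$$R_{n_k}\to0\ \text{ and }\ z_{n_k}\rightharpoonup x\quad\Longrightarrow\quad x\in S. \tag{2.4}$$

*Proof.* By Lemma 2.2,

$$\beta_n:=2(1-q_n)-\sigma(1-\omega_n)\to(2-\sigma)(1-\mu)>0 .$$

Choose $c>0$ and $N$ such that, for $n\ge N$, we have $q_n<1$ and each of $\beta_n$, $2\eta_n$ and $\sigma(1-\omega_n)/4$ is at least $c$. Define

$$R_n=c^2\big(\|z_n-d_n\|^2+\Phi(d_n)\big).$$

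Under the hypotheses of (2.4), $d_{n_k}\rightharpoonup x$ and $\Phi(d_{n_k})\to0$. Weak lower semicontinuity gives $\Phi(x)=0$, which proves (2.4).

To prove (2.3), fix $n\ge N$, omit the index, and write $\tau=\sigma\theta$. By (2.2), we have $\langle E,v\rangle\ge(1-q)\|v\|^2$ and $\|E\|\le2\|v\|$. The definition of $\theta$ therefore gives

$$\tau\|E\|^2=\sigma(1-\omega)\|v\|^2\qquad\text{and}\qquad\tau\ge\sigma(1-\omega)/4\ge c .$$

Both relations also hold if $E=0$, since then $v=0$ and $\tau=\sigma$. As $z-d=v-\tau E$,

$$\|v\|^2-\|z-d\|^2=\tau\big(2\langle E,v\rangle-\tau\|E\|^2\big)\ge\tau\beta\|v\|^2\ge c^2\|z-d\|^2 . \tag{2.5}$$

The last step uses $\|v\|\ge\|z-d\|$, which follows from the preceding inequality.

Next, $v/\eta-\nabla F(e)\in\partial G(d)$ by Lemma 1.1(1). Adding $\nabla F(d)\in\partial F(d)$ shows that $E/\eta\in\partial\Phi(d)$. For $p\in S$ we have $\Phi(p)=0$, so

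$$\langle E,d-p\rangle\ge\eta\,\Phi(d). \tag{2.6}$$

Expanding both squares about $d$ and using (2.5) and (2.6), we obtain

$$\|e-p\|^2-\|z-p\|^2=\|v\|^2-\|z-d\|^2+2\tau\langle E,d-p\rangle\ge c^2\|z-d\|^2+c^2\Phi(d).$$

This is (2.3). □

**Theorem 2.4** ([11, Theorem 2.3]). *Under the standing assumptions of this section, the sequence $(e_n)$ of Algorithm 2.1 converges weakly to a point of $S$.*

*Proof.* Here $z_n=e_{n+1}$. By (2.3), $\|e_n-p\|$ converges for each $p\in S$, and $R_n\to0$. So $(e_n)$ is bounded, and its weak cluster points lie in $S$ by (2.4).

We finish with Opial's argument [14]. If $x$ and $y$ are weak cluster points, then

$$2\langle e_n,x-y\rangle=\|e_n-y\|^2-\|e_n-x\|^2+\|x\|^2-\|y\|^2$$

converges. Hence $\langle x,x-y\rangle=\langle y,x-y\rangle$, that is, $x=y$. □

We now turn to the anchored method.

**Algorithm 2.5** (Strong version, [11, Algorithm 2.4]). Fix $u\in\mathbb H$ and a nonnegative sequence $(\kappa_n)$. Run Algorithm 2.1 with Step 3 replaced by

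$$e_{n+1}=\kappa_nu+(1-\kappa_n)z_n .$$

**Theorem 2.6** ([11, Theorem 2.5]). *In addition to the standing assumptions, let $\kappa_n\to0$ and $\sum_n\kappa_n=\infty$. Then the sequence $(e_n)$ of Algorithm 2.5 converges strongly to $P_S(u)$.*

*Proof.* Put $p=P_S(u)$, $D=\|u-p\|$ and $a_n=\|e_n-p\|^2$. Fix $\varepsilon>0$. We claim that

$$R_n+\kappa_n\|z_n-u\|^2\ge\kappa_n(D^2-\varepsilon)\qquad\text{for all large } n. \tag{2.7}$$

At an index where this inequality fails, we have $\kappa_n>0$, $\|z_n-u\|^2<D^2-\varepsilon$ and $R_n<\kappa_nD^2$. If there were infinitely many such indices, the corresponding points $z_n$ would have a weak cluster point $x$ with $\|x-u\|^2\le D^2-\varepsilon$. Since $R_n\to0$ along these indices, (2.4) would give $x\in S$. But no point of $S$ is closer to $u$ than $p$. This proves (2.7).

Choose $M\ge N$ such that (2.7), $\kappa_n\le1$ and $\kappa_nD^2\le\varepsilon$ hold for all $n\ge M$. For these $n$, applying (1.2), (2.3) and (2.7) in turn gives

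$$\begin{aligned}
a_{n+1}&=\kappa_nD^2+(1-\kappa_n)\big(\|z_n-p\|^2-\kappa_n\|z_n-u\|^2\big)\\
&\le\kappa_nD^2+(1-\kappa_n)\big(a_n-R_n-\kappa_n\|z_n-u\|^2\big)\\
&\le(1-\kappa_n)a_n+\kappa_n\big(\kappa_nD^2+(1-\kappa_n)\varepsilon\big)\\
&\le(1-\kappa_n)a_n+2\varepsilon\kappa_n .
\end{aligned}$$

Thus $a_{n+1}-2\varepsilon\le(1-\kappa_n)(a_n-2\varepsilon)$. Iterating,

$$a_{n+1}-2\varepsilon\le a_M\prod_{k=M}^n(1-\kappa_k)\le a_M\exp\Big(-\sum_{k=M}^n\kappa_k\Big)\to0 .$$

Hence $\limsup_n a_n\le2\varepsilon$. Since $\varepsilon>0$ was arbitrary, $e_n\to p$. □

## 3. Comparison with Earlier Proofs

### 3.1. Weak convergence

The outline of Theorem 2.4, Fejér monotonicity followed by Opial's argument, is classical. The saving lies in Lemma 2.3. The analyses in [5, 11] use monotonicity, which here gives only $\langle E_n,d_n-p\rangle\ge0$. They must then identify cluster points by a separate passage to the limit, using the Lipschitz property again and the maximal monotonicity of a sum of operators.

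Keeping $\Phi(d_n)$ in (2.6) replaces that passage by the two-sentence proof of (2.4). This use of function values is familiar from the proximal point and forward-backward methods [3, 6]. It relies on the minimization structure, whereas [5] covers general monotone inclusions.

### 3.2. Strong convergence

The main saving is in Theorem 2.6. In our notation, the usual proofs start from an inequality of the form

$$a_{n+1}\le(1-\kappa_n)\big(a_n-c'\|e_n-d_n\|^2\big)+2\kappa_n\langle u-p,e_{n+1}-p\rangle,\qquad c'>0. \tag{3.1}$$

The inner product has no a priori bound. It also involves $e_{n+1}$, while the descent term involves $e_n$. Table 1 lists the work needed to finish from (3.1) by the two established routes.

**Table 1.** Steps needed after the descent inequality.

| Step | Route of [9, 13, 15], used in [11] | Route of [18] | Theorem 2.6 |
|---|---|---|---|
| Prove that the iterates are bounded | yes | yes | no |
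| Show $e_{n+1}-e_n\to0$ along a subsequence | yes | yes | no |
| Use the variational inequality for $P_S(u)$ | yes | yes | no |
| Extract a weak cluster point | yes | yes | yes |
| Final scalar argument | lemma on non-monotone sequences | subsequence attaining an upper limit, then Xu's lemma [19] | $\prod(1-\kappa_n)=0$, the elementary case of Xu's lemma |

The first three steps are not moved into a lemma; they are no longer needed. The term $\|z_n-u\|^2$ in (1.2) confines $z_n$ to a fixed ball at every index where (2.7) fails, so boundedness is automatic where it is used. That ball misses $S$ by the definition of distance. Finally, (2.4) and (2.7) concern the same point $z_n$, so consecutive iterates are never compared.

## 4. Conclusion

Under the hypotheses of [11], both convergence theorems follow from the descent inequality (2.3) and the closedness property (2.4). Without an anchor, these give weak convergence by Opial's argument. With an anchor whose weights tend to zero and have infinite sum, they combine with identity (1.2) to give strong convergence to the minimizer nearest the anchor. The proof of Theorem 2.6 uses nothing else about the underlying method, so it applies to any scheme that satisfies (2.3) and (2.4) for a nonempty closed convex set $S$.
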